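# Distributions on level-sets from coin flips: linear-time dependent rounding without knowing the marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasan showed that a vector $p\in[0,1]^t$ with integer sum $\ell$ can be rounded in linear time to a negatively correlated $0$–$1$ vector with mean $p$ and exactly $\ell$ ones. We obtain the same conclusion without being given $p$. Our algorithm knows only $\ell$, and may flip a coin of bias $p_i$ for any $i$. On every input it uses at most $45t$ flips and $O(t)$ time in expectation, and its output has exactly Sampford's distribution. When $0<\ell<t$, every algorithm needs $t/2$ expected flips on some input.

We also round flows in this model, given their integer net outflows; this covers bipartite graphs with known integer fractional degrees. With $n$ vertices and $t$ edges, $O(nt\log t)$ expected flips give exact marginals and exact feasibility. At a further polynomial cost, the edges leaving any one vertex are negatively correlated up to a factor $1+\epsilon$, as are the edges entering it.

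## 1. Introduction

Let $p_1,\dots,p_t\in[0,1]$ have an integer sum $\ell$. Write $q_i=1-p_i$ and $[t]=\{1,\dots,t\}$, and identify subsets of $[t]$ with their indicator vectors. The main theorem of Srinivasan [23] gives a linear-time algorithm that produces a random $X\in\{0,1\}^t$ with three properties:

**(A1)** $\Pr[X_i=1]=p_i$ for each $i$;

**(A2)** $\sum_iX_i=\ell$ with probability one;

**(A3)** for each $S\subseteq[t]$,
$$\Pr\Big[\bigwedge_{i\in S}(X_i=1)\Big]\le\prod_{i\in S}p_i\qquad\text{and}\qquad\Pr\Big[\bigwedge_{i\in S}(X_i=0)\Big]\le\prod_{i\in S}q_i .$$

Statisticians know this algorithm as pivotal sampling [7], and the theorem has since been strengthened in several ways. The output is negatively associated [8], and even strongly Rayleigh [4]. There are versions for bipartite graphs [10], for matroids [6] and for online input [15]. There are also versions that round nearby inputs to nearby outputs [14, 1, 5]. All of these algorithms compute with the numbers $p_i$.

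We remove the hypothesis that these numbers are available. The algorithm is told $t$ and $\ell$, and it may *flip coin $i$*, which returns heads with probability $p_i$, independently of everything else. This is the natural form of access when $p_i$ is the probability that some randomized procedure selects item $i$. An algorithm that meets (A1) exactly in this model is called a *Bernoulli factory* [13, 17]. We measure time on a RAM with logarithmic word size and uniform random words, and a flip takes one step.

**Earlier work in this model.** Niazadeh, Paes Leme and Schneider [17] observed that Sampford's distribution [22], which satisfies (A1)–(A3), can be generated from coins by rejection. As we recall in §2.1, that method takes $\Omega(t^{3/2})$ flips when every $p_i$ is $1/2$. Its cost also grows without bound, for fixed $t$, as $p$ approaches a $0$–$1$ vector. Paes Leme and Schneider [19] proved that some factory terminates on every input, including such vectors.

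Factories for perfect matchings and for flows appear in [17, 18]. They are rejection samplers whose acceptance probability can be exponentially small. We know of no earlier polynomial bound that holds for all inputs, even for a single level-set.

**Results.** Theorem 2.3 gives (A1), (A2) and (A3) exactly, with at most $45t$ flips and $O(t)$ time in expectation, for every $p$. Proposition 2.4 shows that this is optimal up to a constant factor. Unlike the bound of [23], ours holds only in expectation, and the same proposition shows that this cannot be avoided.

The theorem also adds something when $p$ is known. Reading the $k$th binary digit of $p_i$, with $k$ chosen with probability $2^{-k}$, is a flip of coin $i$. So the algorithm reads $O(t)$ digits on average, whatever the precision of the input, and does no arithmetic on the $p_i$. Its output distribution does not depend on an ordering of the items. That distribution is strongly Rayleigh [4], hence negatively associated [3], and it has the monotonicity property proved in [2].

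Theorem 2.7 handles many overlapping level constraints, namely the conservation constraints of a flow. It gives a factory with polynomial expected cost on the whole flow polytope. For perfect matchings of $K_{k,k}$ the cost is $O(k^3\log k)$. Marginals and constraints are exact. The negative correlation at each vertex, which [10] obtains exactly for known $p$ on bipartite graphs, is obtained here only up to a factor $1+\epsilon$.

Two obvious approaches fail. Estimates of the $p_i$ need not sum to $\ell$, and adjusting them disturbs (A1). Nor can the algorithm of [23] be simulated, at any cost, when $2\le\ell\le t-2$. If it pairs items $1$ and $2$ first, then it can select both exactly when $p_1+p_2>1$. But an outcome that a coin-flipping algorithm can produce on one input, it can produce on every input in $(0,1)^t$.

**Applications.** Suppose we hold a randomized procedure that meets its cardinality constraints only on average, and whose choices are correlated in an arbitrary way. Using it as a black box, we can enforce the constraints and keep every selection probability unchanged. We spell this out for three problems.

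**(a) Multi-path routing.** We obtain the congestion bounds of [23], relative to the expected loads of the black box.

**(b) Maximum coverage.** We meet an integer bound on the number of sets exactly, and keep at least a $1-1/e$ fraction of the expected coverage.

**(c) Random assignments.** A rule whose mean is doubly stochastic becomes a lottery over permutations with the same mean.

The algorithms are in §2 and the applications in §3.

## 2. The sampling algorithm

### 2.1. The basic recipe

We use the *Bernoulli race* of [9]. There is a finite list of candidates, and candidate $k$ has a test that succeeds with probability $f_k$, where $F=\sum_kf_k>0$. We test uniformly random candidates until one succeeds, and call it the winner. Candidate $k$ wins with probability $f_k/F$. Each candidate is tested $1/F$ times in expectation.

For $B\subseteq[t]$ let $\pi(B)=\prod_{i\in B}p_i\prod_{i\notin B}q_i$. This is the probability that one flip of every coin gives the set of heads $B$. If $|B|=\ell$, the hypothesis $\sum_i p_i=\ell$ lets us define
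$$s(B)=\sum_{i\in B}q_i=\sum_{j\notin B}p_j. \tag{1}$$
Put $v=\sum_ip_iq_i$ and $Z=\sum_{|B|=\ell}\pi(B)s(B)$.

**Lemma 2.1** $\ \dfrac{v}{2\sqrt{1+3v}}\le Z\le\dfrac{\min\{v,\sqrt v\}}2$.

**Proof.** Let $Y$ have distribution $\pi$, and put $W=|Y|-\ell$. Since $\mathbf E W=0$,
$$\tfrac12\mathbf E|W|=\sum_i\mathbf E\big[(Y_i-p_i)\mathbf 1\{|Y|\ge\ell\}\big]=\sum_ip_iq_i\Pr\big[|Y\setminus\{i\}|=\ell-1\big]=Z .$$
The variable $W$ is an integer and $\mathbf EW^2=v$, which gives the upper bound. The lower bound follows from $\mathbf EW^4\le v+3v^2$ and Hölder's inequality $\mathbf EW^2\le(\mathbf E|W|)^{2/3}(\mathbf EW^4)^{1/3}$. □

For $v>0$, *Sampford's distribution* gives each $\ell$-set $B$ the probability $\pi(B)s(B)/Z$. For $v=0$ we define it to be the point mass at $p$. The next lemma is known [22, 4], and we include a short proof.

**Lemma 2.2** *Sampford's distribution satisfies (A1), (A2) and (A3).*

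**Proof.** We may assume $v>0$, and (A2) is clear. If $i\in B$, $j\notin B$ and $B'=B-i+j$, then
$$\pi(B)\,q_ip_j=\pi(B')\,p_iq_j .$$
Write $\mu_S=\Pr[S\subseteq X]$ and fix $S\neq\emptyset$. Sum the identity over all $\ell$-sets $B\supseteq S$, all $i\in S$ and all $j\notin B$.

By (1), the left side sums to $Z\mu_S\sum_{i\in S}q_i$. On the right, $B'$ ranges over the $\ell$-sets with $S\setminus B'=\{i\}$, and $j$ ranges over $B'\setminus S$. So the right side is at most $Z\sum_{i\in S}p_i(\mu_{S-i}-\mu_S)$, with equality when $|S|=1$. Hence
$$|S|\,\mu_S\le\sum_{i\in S}p_i\,\mu_{S-i},$$
again with equality when $|S|=1$. This gives (A1) and, by induction on $|S|$, the first half of (A3). By (1), the complement of $X$ has Sampford's distribution for the vector $q$, which gives the second half. □

The basic recipe [22, 17] flips every coin once. If the set $B$ of heads has size $\ell$, it flips a uniformly random coin of $B$ again, and accepts on tails. An attempt succeeds with probability $Z/\ell$, so by Lemma 2.1 the expected cost is at least $2t\ell/\min\{v,\sqrt v\}$.

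Thus there are two difficulties. When $v$ is large, the level $\ell$ is rarely hit. When $v$ is small, the factor $s(B)$ is tiny for the likeliest $B$. We use one procedure for each.

### 2.2. Algorithm and analysis

The first procedure is meant for $p$ near a $0$–$1$ vector. It divides all the weights by the unknown number $s(R)$, for a reference set $R$. The division is done by a race, and (1) supplies two races with this same denominator. They are slow when $s(R)$ is small, but in that case they are seldom run.

**Procedure** `near`.

1. Flip every coin, and let $R$ be the set of heads. Fail unless $|R|=\ell$.
2. Flip every coin again, and let $Y$ be the set of heads. If $Y=R$, return $Y$.
3. If $|Y|=\ell$, race the coins of $R$, counting tails as success. If the winner lies in $Y$, return $Y$.
4. If $|Y|=\ell-1$, race the coins outside $R$, counting heads as success. If the winner $j$ is not in $Y$, return $Y+j$.
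5. If nothing has been returned, fail.

The second procedure is meant for all other inputs. It uses von Neumann's observation [16] that when two flips of a coin disagree, the two orders are equally likely. Once we know which coins disagree, the chance of hitting level $\ell$ is an explicit number, and we can scale it up. Step 2 biases the proposal so that the scaled number never exceeds one.

**Procedure** `far`.

1. Flip every coin twice. Let $m_0$ be the number of coins whose flips disagree, and put $r=\lfloor\sqrt{m_0}\rfloor+1$.
2. Race the $t$ coins together with $r^2$ blank candidates. A blank always succeeds, and a coin succeeds if two fresh flips of it disagree. If a coin wins, mark it.
3. Flip every unmarked coin twice more. Let $K$ be the set of those showing two heads. Let $J$ consist of those whose flips disagree, together with the marked coin if there is one. Put $m=|J|$ and $a=\ell-|K|$. Fail unless $1\le a\le m$.
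4. With probability
$$\alpha=\frac{4r}{r^2+m}\cdot a\binom ma2^{-m},$$
return the union of $K$ and a uniformly random $a$-subset of $J$. Otherwise fail.

The standard bound $\binom kj2^{-k}\le(k+1)^{-1/2}$ gives
$$a\binom ma2^{-m}=\frac m2\binom{m-1}{a-1}2^{-(m-1)}\le\frac{\sqrt m}{2}.$$
Hence $\alpha\le2r\sqrt m/(r^2+m)\le1$, and step 4 is well defined.

An *iteration* runs `near` and, if that fails, runs `far`. The algorithm performs independent iterations until a set is returned.

**Theorem 2.3** *Let $p\in[0,1]^t$ have integer sum $\ell$. Given only $\ell$ and the coins, the algorithm returns a set with Sampford's distribution. In particular its output satisfies (A1), (A2) and (A3). The expected number of flips is at most $45t$, and the expected time is $O(t)$.*

**Proof.** If $v=0$, the first call of `near` returns $p$ after $2t$ flips. So let $v>0$. Then $s(R)>0$ for every $\ell$-set $R$, since $s(R)=0$ would force $p=R$.

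*The output of* `near`. Condition on an $\ell$-set $R$, and fix an $\ell$-set $B$. By (1), both races have total weight $s(R)$. Steps 2 and 3 together return $B$ with probability $\pi(B)\sum_{i\in B\cap R}q_i/s(R)$; this formula also holds for $B=R$. Step 4 returns $B$ with probability
$$\sum_{j\in B\setminus R}\pi(B-j)\frac{p_j}{s(R)}=\pi(B)\sum_{j\in B\setminus R}\frac{q_j}{s(R)} .$$
The total is $\pi(B)s(B)/s(R)$. Averaging over $R$ gives
$$\Pr[\texttt{near}\text{ returns }B]=\pi(B)s(B)\sum_{|R|=\ell}\frac{\pi(R)}{s(R)}. \tag{2}$$

Sum (2) over $B$. By the Cauchy–Schwarz inequality, `near` succeeds with probability at least $\big(\sum_{|R|=\ell}\pi(R)\big)^2$. By Chebyshev's inequality, the sum inside the square is at least $1-v$. So `near` succeeds with probability at least $1/4$ when $v\le1/2$.

*The output of* `far`. Let $Y,Y'$ be independent sets with distribution $\pi$, and let
$$\rho(J,K)=\Pr[Y\triangle Y'=J,\ Y\cap Y'=K].$$
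Condition on $r$. A blank wins the race with probability $r^2/(r^2+2v)$, and coin $i$ wins with probability $2p_iq_i/(r^2+2v)$. A coin $i\in J$ contributes exactly the factor $2p_iq_i$ to $\rho(J,K)$. Therefore step 3 produces $(J,K)$ with probability
$$\rho(J,K)\,\frac{r^2+|J|}{r^2+2v}.$$
It follows that an $\ell$-set $B$ is returned with probability
$$\frac{4r}{r^2+2v}\sum_{(J,K):\,K\subseteq B\subseteq K\cup J}\rho(J,K)\,2^{-|J|}\,|B\setminus K| .$$
Given $(J,K)$, the set $Y$ is $K$ together with a uniformly random subset of $J$. So the sum equals $\mathbf E\big[\mathbf 1\{Y=B\}\,|Y\setminus Y'|\big]=\pi(B)s(B)$, and
$$\Pr[\texttt{far}\text{ returns }B]=\pi(B)s(B)\ \mathbf E\Big[\frac{4}{r+2v/r}\Big]. \tag{3}$$

Now suppose $v\ge1/2$. The variable $m_0$ is a sum of independent indicators, and its mean is $u=2v\ge1$. Hence $\mathbf Er\le\sqrt u+1\le2\sqrt u$. Since $r^2\ge m_0+1$,
$$\big(\mathbf E[1/r]\big)^2\le\mathbf E\frac1{m_0+1}=\int_0^1\mathbf E[x^{m_0}]\,dx\le\int_0^1e^{-u(1-x)}dx\le\frac1u .$$
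Thus $\mathbf E[r+u/r]\le3\sqrt u$. By (3), Jensen's inequality and Lemma 2.1, `far` succeeds with probability at least
$$\frac{4Z}{3\sqrt{2v}}\ge\frac23\sqrt{\frac v{2+6v}}\ge\frac{2}{3\sqrt{10}}>\frac15 .$$

*Correctness.* By (2) and (3), an iteration returns $B$ with probability $c\,\pi(B)s(B)$, where $c$ does not depend on $B$. So the first set returned has Sampford's distribution. For every $v>0$, an iteration succeeds with probability at least $1/5$.

*Cost.* Steps 1 and 2 of `near` use at most $2t$ flips. A race is run only if $R\not\subseteq Y$. Given $R$, this has probability at most $s(R)$, and the race then uses at most $t/s(R)$ flips in expectation. So `near` uses at most $3t$ flips in expectation.

In `far`, steps 1 and 3 use at most $4t$ flips. The race uses $2t/(r^2+2v)\le2t$ flips in expectation. An iteration therefore uses at most $9t$ flips in expectation, and Wald's identity gives the bound $45t$.

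The remaining work of an iteration takes $O(t)$ expected time. Only the event of probability $\alpha$ needs comment. The number $\alpha$ is a product of $O(t)$ ratios of $O(\log t)$-bit integers. Floating-point arithmetic with $O(\log t)$ bits computes it to within $t^{-4}$ in $O(t)$ time. This settles the comparison of $\alpha$ with a uniform random number, except with probability $O(t^{-4})$. In that event we finish the comparison with exact arithmetic, in $O(t^3)$ expected time. □

**Proposition 2.4** *Consider any coin-flipping algorithm that satisfies (A1) and (A2) for all $p\in[0,1]^t$ with sum $\ell$.*

*(i) If $0<\ell<t$, it makes at least $t/2$ flips in expectation on some input.*

*(ii) If $t=3$ and $\ell=1$, its number of flips is not bounded.*

**Proof.** (i) Let $p$ be the indicator of a uniformly random $\ell$-set. By (A1) the output must be $p$. So the algorithm cannot stop while the unflipped coins include both a $0$ and a $1$. By symmetry, the values it discovers form a prefix of a uniformly random arrangement of $\ell$ ones and $t-\ell$ zeros. The number of unflipped coins is at most the length of the final constant run of this arrangement. That length has mean
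$$\frac{t-\ell}{\ell+1}+\frac{\ell}{t-\ell+1}\le\frac{t-1}2+\frac1t\le\frac t2,$$
where the first inequality uses convexity in $\ell$.

(ii) A bounded algorithm must stop when it sees only tails. This has positive probability for each permutation of $(\frac12,\frac12,0)$. By (A1), the output in that event contains none of the three items, which contradicts (A2). □

### 2.3. Many level constraints at once

Let $G$ be a directed multigraph with edge set $[t]$ and $n$ vertices. We assume it has no loops or isolated vertices, so $2\le n\le2t$. For $x\in\mathbb R^t$, let $\partial x(u)$ be the sum of $x$ over the edges leaving $u$, minus its sum over the edges entering $u$. We are given $G$, an integer vector $b$, and coins whose biases satisfy $\partial p=b$. We want $X\in\{0,1\}^t$ with $\partial X=b$ and $\mathbf EX=p$.

A *star* is a set of edges with a common tail or a common head. A single level-set is the case of $t$ parallel edges. Degree constraints in a bipartite graph arise by directing all edges from one side to the other.

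**The residual network.** For $Y\in\{0,1\}^t$, represent edge $e$ by one arc. If $Y_e=0$, the arc has the direction of $e$ and weight $f_e=p_e$. If $Y_e=1$, it has the opposite direction and weight $f_e=q_e$. To *test* the arc, flip coin $e$ and succeed if the outcome differs from $Y_e$.

The net weight leaving a vertex $u$ is the known integer $d(u)=b(u)-\partial Y(u)$. Call $D=\frac12\sum_u|d(u)|$ the *defect* of $Y$. Then $D\le\sum_ef_e\le t$.

Add a vertex $*$. When $d(u)>0$, add $d(u)$ arcs from $*$ to $u$. When $d(u)<0$, add $-d(u)$ arcs from $u$ to $*$. These arcs have weight one, and their tests always succeed. The network now has at most $3t$ arcs, and the weight $F(u)$ leaving each vertex equals the weight entering it. In particular, no arc of positive weight joins different strong components of the positive-weight arcs.

To *switch* along a simple directed cycle is to complement $Y_e$ for every edge $e$ represented on it. If the cycle avoids $*$, this preserves $\partial Y$. If it contains $*$, this lowers the defect by exactly one.

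Let $e$ be an arc of positive weight with tail $u$. The procedure `close`$(e)$ starts at the head of $e$ and walks until it reaches $u$. Each step is chosen by a race among the arcs leaving the current vertex. Loops are erased as they form, and the remaining path is returned together with $e$, as a simple cycle.

Part (i) of the next lemma is the classical cycle decomposition of a Markov chain [21]; see also [24]. Return times were used as in part (ii) by Goel, Kapralov and Khanna [11] to find augmenting paths.

**Lemma 2.5** *(i) There are numbers $w_c\ge0$, indexed by the simple cycles of positive-weight arcs, such that $f_e\Pr[\texttt{close}(e)=c]=w_c$ for every arc $e$ of $c$. Hence $\sum_{c\ni e}w_c=f_e$.*

*(ii) For each vertex $u$, $\ \sum_{e}f_e\,\mathbf E[\text{number of tests in }\texttt{close}(e)]\le3t$, where the sum is over the positive-weight arcs leaving $u$.*

**Proof.** Work in one strong component $C$. The walk on $C$ is irreducible, and $F$ is a stationary measure for it.

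(i) Let $L$ be the matrix indexed by $C$ with $L_{xx}=F(x)$, and with $-L_{xy}$ equal to the total weight of the arcs from $x$ to $y$. Its rows and columns sum to zero. So the principal minor $\Delta=\det L_{C-x}$ does not depend on $x$.

For $x\in U\subsetneq C$, the walk from $x$ leaves $U$ almost surely, so $L_U$ is invertible. By Cramer's rule, the expected number of visits to $x$ before leaving $U$ is $F(x)\det L_{U-x}/\det L_U$. An empty determinant is taken to be one.

Let $c$ have vertices $x_0,\dots,x_k$ and arcs $e_0,\dots,e_k$, where $e_j$ leaves $x_j$ and $e_0=e$. Put $U_j=C\setminus\{x_0,\dots,x_{j-1}\}$. Cut the walk at its last visits to $x_1,\dots,x_k$. The procedure returns $c$ exactly when, for $j=1,\dots,k$ in turn, the walk makes a possibly empty closed walk at $x_j$ inside $U_j$ and then takes $e_j$. Therefore
$$f_e\Pr[\texttt{close}(e)=c]=f_{e_0}\prod_{j=1}^k\frac{F(x_j)\det L_{U_{j+1}}}{\det L_{U_j}}\cdot\frac{f_{e_j}}{F(x_j)}=\frac{\det L_{U_{k+1}}}{\Delta}\prod_{j=0}^kf_{e_j}.$$
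The last expression depends only on $c$.

(ii) An excursion of the walk from $u$ begins with arc $e$ with probability $f_e/F(u)$. It visits each other vertex $x\in C$ an expected $F(x)/F(u)$ times. A visit to $x$ costs $\deg^+(x)/F(x)$ tests in expectation, where $\deg^+(x)$ counts all arcs leaving $x$. So the sum in (ii) is at most $\sum_x\deg^+(x)\le3t$. □

**One run.** Fix an integer $1\le\kappa\le t$ and a real $0<\epsilon\le1$. Put
$$T=\big\lceil4t\big(\ln(2t^2/\epsilon)+\kappa\ln(40t^3)\big)\big\rceil,\qquad N=5nT .$$
A *schedule* is a sequence of $T$ symbols from $\{0,1,\dots,t\}$. It is *complete* if each of $1,\dots,t$ occurs in it. In a *random schedule* the symbols are independent. Each is $0$ with probability $1/2$, and takes every other value with probability $h=1/(2t)$.

**Procedure** `run`$(\sigma)$. Flip every coin to get $Y$. If its defect is $D$, declare the symbols $1,\dots,D$ *live*. Then process the symbols of the schedule $\sigma$ in order, always using the residual network of the current $Y$.

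- On the symbol $0$, choose $e\in[t]$ uniformly and test its arc. If the test succeeds, let $c=\texttt{close}(e)$. If $c$ avoids $*$, switch along $c$ with probability $1/|c|$.
- On a live symbol, choose an arc $e$ leaving $*$ uniformly, and switch along `close`$(e)$. The symbol is then no longer live.
- On any other symbol, do nothing.

At the end, return $Y$.

The number of live symbols always equals the defect. So feasibility is guaranteed by an event that depends on the schedule alone, and we can condition on that event, or on its complement, without flipping any coins.

**Lemma 2.6** *Suppose $\partial p=b$, and let $Y$ be the output of* `run`$(\sigma)$.

*(i) If $\sigma$ is complete, then $\partial Y=b$.*

*(ii) For every fixed $\sigma$, the run takes at most $N$ flips and $O(N)$ time in expectation. Moreover $\Pr[Y_e=1]\le Np_e$ and $\Pr[Y_e=0]\le Nq_e$ for each $e$.*

*(iii) If $\sigma$ is a random schedule, then $Y$ satisfies (A1), and it satisfies (A3) for every star $S$.*

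**Proof.** Part (i) holds because no symbol is live at the end.

(ii) By Lemma 2.5(ii), the symbol $0$ costs at most $1+\frac1t\cdot n\cdot3t=1+3n$ tests in expectation. A live symbol processed at defect $D$ costs at most $3t/D$, and this happens at most once for each value of $D$. Since $T\ge2t(1+\ln t)$ and $n\ge 2$, the total is at most
$$t+(1+3n)T+3t(1+\ln t)\le N .$$
Erasing loops and updating the lists of arcs take time proportional to the lengths of the walks.

The output can have $Y_e=1$ only if coin $e$ showed heads at some time. The expected number of its heads is at most $Np_e$. The same argument applies to tails.

(iii) Condition on everything before a given symbol is drawn. By Lemma 2.5(i), a cycle $c$ that avoids $*$ is switched with probability
$$\frac12\sum_{e\in c}\frac{w_c}{t\,|c|}=hw_c .$$
A cycle $c$ through $*$ is switched with probability $Dh\cdot w_c/D=hw_c$. Hence $Y_e$ changes with probability $hf_e$, and its expected change is $h(p_e-Y_e)$. Since $\mathbf EY_e=p_e$ initially, (A1) holds throughout.

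A simple cycle has at most one arc entering a given vertex, and at most one leaving it. So within a star, one switch raises at most one coordinate and lowers at most one.

Let $\mu_S$ and $\mu'_S$ be the probabilities that $S\subseteq Y$ before and after the step. If this event holds, it is destroyed with probability exactly $h\sum_{e\in S}q_e$. It can be created only when $S\setminus Y$ is a single edge $e$, and then with probability at most $hp_e$. Thus
$$\mu_S'\le\mu_S-h\mu_S\sum_{e\in S}q_e+h\sum_{e\in S}p_e(\mu_{S-e}-\mu_S)=(1-h|S|)\mu_S+h\sum_{e\in S}p_e\mu_{S-e}.$$
The bounds $\mu_S\le\prod_{e\in S}p_e$ hold initially for all stars. Since $h|S|\le1$, each step preserves them. Exchanging zeros and ones gives the other half of (A3). □

**Removing the failures.** Let $\delta>0$ be the probability that a random schedule is incomplete. With $x=T/t$ we have $\delta\le te^{-x/2}$, $N\le10t^2x$, and $\kappa\ln x\le\kappa\ln(4t)+x/4$. The choice of $T$ then gives
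$$\delta N^\kappa\le t\,(40t^3)^\kappa e^{-x/4}\le\frac{\epsilon}{2t}. \tag{4}$$

Discarding the incomplete schedules would bias the output. We instead regard their mean output as a new instance of the problem. This recursion is in the spirit of Keane and O'Brien [13].

The given coins are the coins of *level $0$*. To flip coin $e$ of *level $k+1$*, draw a random schedule conditioned on being incomplete, perform a fresh run with the coins of level $k$, and report $Y_e$.

The algorithm draws random schedules until it gets a complete one, $\sigma$. If $k$ incomplete schedules came before it, the algorithm returns the output $X$ of `run`$(\sigma)$ with the coins of level $k$.

**Theorem 2.7** *For every $p\in[0,1]^t$ with $\partial p=b$, the algorithm returns $X\in\{0,1\}^t$ with $\partial X=b$ and $\mathbf EX=p$. For every star $S$ with $|S|\le\kappa$, both inequalities of (A3) hold with their right sides multiplied by $1+\epsilon$. The expected number of flips and the expected time are*
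$$O\big(nt\,(\kappa\log(2t)+\log(1/\epsilon))\big).$$

**Proof.** Let $p^{(k)}$ be the vector of biases at level $k$, so that $p^{(0)}=p$. We show by induction that $\partial p^{(k)}=b$.

Assume this for $k$. Let $y^{(k)}$ be the mean output of a run at level $k$, under a random schedule conditioned on being complete. Lemma 2.6(iii) gives
$$p^{(k)}=(1-\delta)y^{(k)}+\delta p^{(k+1)}. \tag{5}$$
By Lemma 2.6(i), $\partial y^{(k)}=b$. So (5) gives $\partial p^{(k+1)}=b$. Thus Lemma 2.6 applies at every level, and $\partial X=b$.

*Marginals.* The algorithm uses level $k$ with probability $(1-\delta)\delta^k$, and $\sigma$ is independent of $k$. By (5),
$$\mathbf EX=\sum_{k\ge0}\delta^k(1-\delta)y^{(k)}=\sum_{k\ge0}\big(\delta^kp^{(k)}-\delta^{k+1}p^{(k+1)}\big)=p .$$

*Correlation.* Lemma 2.6(ii) gives $p^{(k)}_e\le N^kp_e$ and $1-p^{(k)}_e\le N^kq_e$. Consider a run at level $k$ with a random schedule. By Lemma 2.6(iii), the probability that the schedule is complete and $S\subseteq Y$ is at most $\prod_{e\in S}p_e^{(k)}$. With (4), this gives
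$$\Pr[S\subseteq X]\le\sum_{k\ge0}\delta^k\prod_{e\in S}p_e^{(k)}\le\prod_{e\in S}p_e\sum_{k\ge0}(\delta N^\kappa)^k\le(1+\epsilon)\prod_{e\in S}p_e .$$
The bound for zeros is proved in the same way.

*Cost.* The decision to flip a coin is made before the fresh run that simulates the flip. So Wald's identity and Lemma 2.6(ii) show that a run at level $k$ uses at most $N^{k+1}$ original flips in expectation. By (4), the total is at most $\sum_k\delta^kN^{k+1}\le2N$.

To draw an incomplete schedule we use the method of Karp and Luby [12]. Choose $j\in[t]$ uniformly, and draw a schedule conditioned on avoiding $j$. Keep it with probability $1/z$, where $z$ is the number of nonzero symbols it misses; otherwise start again. This takes $O(tT)$ expected time. Hence a flip at level $k\ge1$ takes $O(tN^k)$ expected time. By (4), the total expected time is
$$O\Big(N+\sum_{k\ge1}\delta^k\,tN^{k+1}\Big)=O(N). \qquad\square$$

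Taking $\kappa=\epsilon=1$ gives exact marginals and exact feasibility at cost $O(nt\log(2t))$. Taking $\kappa$ to be the maximum degree covers every star.

## 3. Applications to approximation algorithms

A *black box* is a randomized procedure whose independent calls return subsets of $[t]$. Let $p_i$ be the probability that its output contains $i$. One call simulates one flip of coin $i$, so Theorem 2.3 gives the following.

**Corollary 3.1** *Suppose the expected size of the output of a black box is a known integer $\ell$. With at most $45t$ calls in expectation, we can sample a set that has size exactly $\ell$, has the same inclusion probabilities, and satisfies (A3).*

If the expected size is a known rational $\lambda$ that is not an integer, we add a coin of known bias $\lceil\lambda\rceil-\lambda$ and discard it afterwards. The size is then $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$.

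The approximation ratios in §3.1 and §3.2 are those of [23]. What is new is that they are reached from a black box, with its selection probabilities preserved exactly.

### 3.1. Multi-path routing

A network has $M$ edges with capacities. Each terminal pair $i$ has a demand and a list $\mathcal P_i$ of paths, and must use $\ell_i$ of these paths. No demand exceeds the capacity of an edge on one of its paths. The relative load of an edge is the total demand of the chosen paths through it, divided by its capacity.

Suppose a black box selects $\ell_i$ paths from $\mathcal P_i$ on average, and gives each edge an expected relative load of at most $C^*>0$. Apply Corollary 3.1 independently to each pair. This takes at most $45\sum_i|\mathcal P_i|$ calls in expectation, and pair $i$ receives exactly $\ell_i$ paths.

The combined vector satisfies (A3), and each relative load is a combination of its coordinates with coefficients in $[0,1]$. By the Chernoff bound of [20], such a combination with mean at most $C^*$ reaches $(1+\eta)C^*$ with probability at most $\big(e^\eta/(1+\eta)^{1+\eta}\big)^{C^*}$. Choose $\eta$ to make this $1/(2M)$. Then with probability at least $1/2$, every relative load is below $(1+\eta)C^*$.

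### 3.2. Maximum coverage

We are given $t$ sets over elements with nonnegative weights, and each element lies in at most $g$ sets. Suppose a black box selects $\ell$ sets on average, where $\ell$ is an integer. Corollary 3.1 selects exactly $\ell$ sets.

Fix an element, and let $I$ index the sets that contain it. The black box covers the element with probability at most $x=\min\{1,\sum_{j\in I}p_j\}$. By (A3), the inequality of arithmetic and geometric means, and concavity in $x$, our selection covers it with probability at least
$$1-\prod_{j\in I}q_j\ \ge\ 1-(1-x/g)^g\ \ge\ \big(1-(1-1/g)^g\big)x .$$
So we keep at least a fraction $1-(1-1/g)^g\ge1-1/e$ of the expected covered weight.

### 3.3. Random assignments

Suppose a black box returns a set of (agent, object) pairs, with $k\ge2$ agents and $k$ objects. Assume each agent and each object appears in exactly one pair on average. Apply Theorem 2.7 to $K_{k,k}$, with $n=2k$, $t=k^2$ and $\kappa=\epsilon=1$.

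After $O(k^3\log k)$ calls in expectation we obtain a perfect matching, and each pair belongs to it with exactly its original probability. Every expected utility that is additive over pairs is therefore unchanged. So is any incentive or fairness condition stated in terms of such utilities.
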